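\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\ci}{{\mathfrak i}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The largest gap between real and complex tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\noindent
{\bf Abstract.}
We show that real observations of a tensor of order $d\ge 3$ which have a complex completion of rank $r\ge 1$ always have a real completion of rank at most $dr-1$. For every such $d$ and $r$ we construct an example, of sufficiently large format, which attains this bound. For $r=1$ we find the worst case in every format whose $d-2$ smallest sides are powers of two. In these examples the complex rank one solution is locally unique, and no real tensor of rank below the bound reproduces even the signs of the data. For the example of format $2\times\cdots\times 2$ we also compute the optimal least squares error at every real rank.

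\section{Introduction}
\label{sec:intr}

Whether a partially observed real tensor can be completed to rank one depends on the field. Kahle, Kubjas, Kummer and Rosen \cite{KKKR} gave a $2\times2\times2$ example with complex rank one solutions and no real ones, and characterized the observation patterns on which this can happen by the parity of a lattice index. Singh, Shapiro and Zhang \cite{SSZ} tested real solvability by linear algebra over $\bbr$ and $GF(2)$, and gave a $3\times3\times3$ example of the same kind. For recent algorithms in higher order see, e.g., \cite{ZDN}. These results tell when real rank one fails. They do not tell what real rank is then required, and in both examples rank two is enough. At higher rank the field matters already for matrices: Derksen \cite[Example 7]{Der} has a partial matrix whose smallest rank is $6$ over $\bbc$ and $7$ over $\bbr$.

In this paper we determine how large the difference can be for tensors of order $d\ge3$. If the smallest complex rank of a completion is $r\ge1$, then the smallest real rank is at most $dr-1$, and this value occurs for all $d$ and $r$ (Theorem \ref{th-main}). For three way tensors the answer is thus $3r-1$. The upper bound is a small refinement of a standard argument (cf.\ \cite{Bal} for fully observed tensors). Our main contribution is the matching lower bound, which has to hold for every choice of the missing entries.

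The case $r=1$ is treated first (Theorem \ref{th-one}). There the examples have entries $\pm1$ and satisfy the local uniqueness condition of \cite{SSZ}. In cubic formats they encode the modular sum problem of Buhrman, van Dam, H{\o}yer and Tapp \cite{BDHT}, whose binary case goes back to Mermin \cite{Mer}. The argument in \cite{BDHT} follows the partial sums of the inputs to bound the size of monochromatic rectangles. We also follow partial sums, but use them to eliminate terms of a decomposition, by a convex version of the substitution method (see, e.g., \cite{BCS}). The examples for $r\ge2$ couple $r$ copies of the rank one example, and some of their observed values are zero.

\section{Tensor completion over two fields}
\label{sec:tens}

Let $d\ge3$, let $I_1,\dots,I_d$ be index sets of sizes $n_1,\dots,n_d$, and let $\Omega\subset I_1\times\cdots\times I_d$. A {\em partial tensor} is a function $Q:\Omega\to\bbr$, which we assume is not identically zero. A {\em completion} of $Q$ is a tensor $X$ which equals $Q$ on $\Omega$. The rank of $X$ over a field is the least $R$ such that
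\begin{equation}\label{dec}
X(i_1,\dots,i_d)=\sum_{s=1}^R\prod_{j=1}^d u_{sj}(i_j)
\end{equation}
with factors $u_{sj}$ over that field. We call $s$ a {\em term} and $j$ a {\em mode}, and write $u_j(i)=(u_{1j}(i),\dots,u_{Rj}(i))$. The least ranks of real and complex completions are denoted by $r_\bbr(Q)$ and $r_\bbc(Q)$. Throughout, $\ci^2=-1$ and $[n]=\{1,\dots,n\}$.

For nonzero observed values, local uniqueness of a rank one solution is characterized in \cite{SSZ} by the following condition, written here for order $d$.
\begin{itemize}
\item[(A)] If functions $f_j:I_j\to\bbr$ satisfy $f_1(i_1)+\cdots+f_d(i_d)=0$ on $\Omega$, then every $f_j$ is constant.
\end{itemize}

\subsection{Real part of a product}

For $m\ge1$ consider the real multilinear form $M_m=\re(z_1\cdots z_m)$ on $\bbc=\bbr^2$. In the basis $1,\ci$ it is the tensor with entries $\re\,\ci^{k_1+\cdots+k_m}$, $k\in\{0,1\}^m$. It is known to be a sum of $m$ real products (cf.\ \cite{MM}). To see this, take distinct positive angles $\phi_1,\dots,\phi_m$ with sum $\pi/2$ and put $t_s=-\cot\phi_s$. The polynomial $q(t)=\prod_s(t-t_s)$ has $\re q(\ci)=0$. For $z_j=x_j+\ci y_j$, the polynomial $p(t)=\prod_j(x_j+ty_j)$ differs from its Lagrange interpolant at $t_1,\dots,t_m$ by a real multiple of $q$. Hence $M_m=\re p(\ci)=\sum_s c_s\,p(t_s)$ with fixed real coefficients $c_s$.

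In the other direction, let $E(m,R)$ be the infimum of the squared Frobenius distance from $M_m$ to real tensors $Y$ of rank at most $R$. Then $E(m,0)=2^{m-1}$, and $E(1,R)=0$ for $R\ge1$. Let $m\ge2$ and $R\ge1$. Given $Y$, choose a unit vector $\omega\in\bbc$ on which the first factor of its last term vanishes. In the orthonormal basis $\omega,\ci\omega$ of the first mode, the two slices of $Y$ have ranks at most $R-1$ and $R$. Both slices of $M_m$ are obtained from $M_{m-1}$ by a rotation in one mode. Thus $E(m,R)\ge E(m-1,R-1)+E(m-1,R)$. Induction with Pascal's rule gives inequality \eqref{dist} below, whose right side is positive for $R<m$.

\begin{proposition}\label{pr-M}
The real rank of $M_m$ is $m$, and
\begin{equation}\label{dist}
E(m,R)\ge\sum_{l\ge R}\binom{m-1}{l}.
\end{equation}
\end{proposition}

\subsection{Upper bounds}

Let $Z$ be a complex completion of rank $r$ with first term $a_1\circ\cdots\circ a_d$. After moving a scalar from $a_d$ to $a_1$ we may assume that no nonzero component of $a_d$ is purely imaginary. Then there are real numbers $f(i)$ such that $(1+\ci f(i))a_d(i)$ is real for every $i\in I_d$. Since $Z$ is real on $\Omega$, the tensor
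\[
\re\big[(1+\ci f(i_d))\,Z(i_1,\dots,i_d)\big]
\]
is a real completion. Its first term is a real vector times the real part of a product of $d-1$ vectors, and so has real rank at most $d-1$ by Proposition \ref{pr-M}. Each of the other terms has real rank at most $d$. This proves the following.

\begin{proposition}\label{pr-up}
Every partial tensor of order $d$ satisfies $r_\bbr(Q)\le d\,r_\bbc(Q)-1$.
\end{proposition}

For $r=1$ the bound can be improved in small formats. For positive integers $\nu_j$ put
\begin{equation}\label{rho}
\rho(\nu_1,\dots,\nu_{d-2})=d-1-\Big\lfloor\frac1{\nu_1}+\cdots+\frac1{\nu_{d-2}}\Big\rfloor .
\end{equation}
Let $a_1\circ\cdots\circ a_d$ be a complex completion, and suppose that the components of $a_j$ lie on $\nu_j$ real lines through the origin. Write $a_j(i)=\mu_j(i)e^{\ci\pi\theta_j(i)}$ with $\mu_j(i)$ real, so that $\theta_j(i)$ can be shifted by any integer. Any $\nu_j$ points of $\bbr/\bbz$ leave a gap of length at least $1/\nu_j$. So for $j<d$ we can place all $\theta_j(i)$ in one interval $[\tau_j,\tau_j+1-1/\nu_j]$. In the last mode we arrange that $\theta_d(i)+\sum_{j<d}\tau_j\in(-1,0]$. Then, with $\rho$ as in \eqref{rho},
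\[
-1<\sum_{j=1}^d\theta_j(i_j)\le\sum_{j<d}(1-1/\nu_j)<\rho .
\]
At a nonzero observed entry the sum $\sum_j\theta_j(i_j)$ is an integer $m$, necessarily in $\{0,\dots,\rho-1\}$, and the entry is $(-1)^m\prod_j\mu_j(i_j)$. Solve the Vandermonde system $\sum_{s=1}^\rho c_s s^m=(-1)^m$, $0\le m<\rho$. The real tensor
\[
\sum_{s=1}^{\rho}c_s\prod_{j=1}^d\mu_j(i_j)\,s^{\theta_j(i_j)}
\]
then matches all nonzero observed entries. It also matches the zero ones, at which some $\mu_j(i_j)$ vanishes. We have obtained the next bound.

\begin{proposition}\label{pr-up1}
Suppose that $Q$ has a complex completion $a_1\circ\cdots\circ a_d$ in which the components of $a_j$ lie on $\nu_j$ real lines through the origin. Then $r_\bbr(Q)\le\rho(\nu_1,\dots,\nu_{d-2})$. One can always take $\nu_j=n_j$.
\end{proposition}

\section{Real completions of complex rank one data}
\label{sec:one}

In this section we show that Proposition \ref{pr-up1} is sharp when the sides are powers of two. Let $2\le n_1\le\cdots\le n_{d-2}=n_{d-1}=n_d$ be powers of two, and put $G_j=n_j^{-1}\bbz$ and $I_j=G_j\cap[0,1)$. Define the partial tensor
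\begin{equation}\label{P}
P(x_1,\dots,x_d)=(-1)^{x_1+\cdots+x_d},\quad\text{observed when }x_1+\cdots+x_d\in\bbz .
\end{equation}
It has the complex rank one completion with factors $a_j(x)=e^{\ci\pi x}$.

Condition (A) holds for $P$. Indeed, extend the functions $f_j$ with period one, and set $n=n_d$ and $x_j=0$ for $j\le d-3$. Then $f_{d-2}(x)+f_{d-1}(y)$ depends only on $x+y$. So $f_{d-2}$ and $f_{d-1}$ have the same constant increment over steps of length $1/n$, and by periodicity this increment is zero. Hence $f_d$ is constant, and varying $x_j$ together with $x_d$ shows that every $f_j$ is constant.

\subsection{A system over $GF(2)$}

Let $n\ge2$ be a power of two, and let $\sigma:\bbz\to GF(2)$ satisfy $\sigma(k+n)=\sigma(k)+1$. We ask how large nonempty sets $C,H\subset\{0,\dots,n-1\}$ can be if the system
\begin{equation}\label{gf}
\alpha_c+\gamma_h=\sigma(c-h),\quad c\in C,\ h\in H,
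\end{equation}
has a solution $\alpha_c,\gamma_h\in GF(2)$.

Define a linear functional on the Laurent polynomials $GF(2)[\xi,\xi^{-1}]$ by $\ell(\xi^k)=\sigma(k)$. By the {\em order} of a nonzero polynomial we mean the multiplicity of its root $\xi=1$. Since $(1+\xi)^n=1+\xi^n$, we have $\ell((1+\xi)^ng)=g(1)$ for every $g$. Thus $\ell$ equals one on every polynomial of order exactly $n$.

Let $U$ be the space of combinations of the $\xi^c$, $c\in C$, which vanish at $\xi=1$. Let $V$ be the same space for the $\xi^{-h}$, $h\in H$. Equations \eqref{gf} imply that $\ell(fg)=0$ for $f\in U$ and $g\in V$, because the coefficients of $f$ and those of $g$ sum to zero. Up to a monomial factor, the elements of $U$ and $V$ are polynomials of degree less than $n$, so their orders lie in $[n-1]$. By Gaussian elimination, $\dim U=|C|-1$ distinct orders occur in $U$, and $|H|-1$ occur in $V$. If $|C|+|H|-2\ge n$, the pigeonhole principle gives $f\in U$ and $g\in V$ whose orders add up to $n$. Then $\ell(fg)=1$, a contradiction. Hence the following holds.

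\begin{proposition}\label{pr-gf}
If system \eqref{gf} is solvable, then $|C|+|H|\le n+1$.
\end{proposition}

\subsection{Elimination by convex combinations}

For $j\in[d-1]$ put
\[
b_j=\sum_{l<j}\frac1{n_l},\qquad \beta_j=b_j-\lfloor b_j\rfloor,\qquad q_j=j-1-\lfloor b_j\rfloor .
\]
The sequence $q_j$ is nondecreasing and ends with $q_{d-1}=\rho-1$, where $\rho=\rho(n_1,\dots,n_{d-2})$. Let $X$ be a real tensor of rank less than $\rho$, written as in \eqref{dec} with $R=q_{d-1}$. We are going to show that $X$ cannot have the signs of $P$.

Extend $u_j$ to $G_j$ by the rule $u_j(x+1)=-u_j(x)$, and extend $X$ accordingly. Denote by $\odot$ the componentwise product in $\bbr^R$. For $c\in G_j$ let
\[
W_j(c)=\operatorname{conv}\{u_1(x_1)\odot\cdots\odot u_j(x_j):\ x_l\in G_l,\ x_1+\cdots+x_j=c\}.
\]
Note that $W_j(c+1)=-W_j(c)$. The {\em density} of a subset of $G_j$ of period one is the proportion of $I_j$ which it contains. We prove the following statement by induction on $j\in[d-1]$.
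\begin{itemize}
\item[(B)] There is a set $H_j\subset G_j$ of period one, whose complement has density at most $\beta_j$, such that for every $c\in H_j$ some vector in $W_j(c)$ has its first $q_j$ components equal to zero.
\end{itemize}
For $j=1$ take $H_1=G_1$. Suppose that (B) holds for some $j\le d-2$. The set $H_j$ is nonempty since $\beta_j<1$. For $h\in H_j$ choose vectors $w(h)\in W_j(h)$ as in (B), with $w(h+1)=-w(h)$. For every $c\in G_{j+1}$ the vectors
\begin{equation}\label{vec}
w(h)\odot u_{j+1}(c-h),\quad h\in H_j,
\end{equation}
belong to $W_{j+1}(c)$, and their first $q_j$ components vanish. As $\beta_j$ is a multiple of $1/n_j$, we have $\beta_j+1/n_j\le1$. If equality holds, then $q_{j+1}=q_j$ and we take $H_{j+1}=G_{j+1}$.

Otherwise $\beta_{j+1}=\beta_j+1/n_j$ and $q_{j+1}=q_j+1$. Put $s=q_j+1$. Call $c$ {\em bad} if the $s$-th components of the vectors \eqref{vec} are all positive or all negative. The set of bad points has period one. If $c$ is not bad, a convex combination of the vectors \eqref{vec} has zero $s$-th component. So we let $H_{j+1}$ consist of the points which are not bad, and it remains to bound the density of the bad ones.

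Write $n=n_j$, fix a coset $c_0+G_j$ in $G_{j+1}$, and put
\[
H=\{0\le h<n:\ h/n\in H_j\},\qquad C=\{0\le c<n:\ c_0+c/n\text{ is bad}\}.
\]
Let $\sigma(k)$ be $0$ or $1$ according as $u_{s,j+1}(c_0+k/n)$ is positive or negative. At the zeros of this function define $\sigma$ in any way which keeps $\sigma(k+n)=\sigma(k)+1$. For $c\in C$, the product of the $s$-th component of $w(h/n)$ and $u_{s,j+1}(c_0+(c-h)/n)$ is nonzero, and its sign does not depend on $h\in H$. If $C$ is nonempty, these signs and those of the $s$-th components of $w(h/n)$ give a solution of \eqref{gf}. By Proposition \ref{pr-gf},
\[
|C|\le n+1-|H|\le n\beta_j+1 .
\]
This holds in every coset, so the bad points have density at most $\beta_j+1/n_j=\beta_{j+1}$. Statement (B) is proved.

Now call the slice $x_d=y$ {\em correct} if $X(x)P(x)>0$ at all its observed entries. The function $X(x)e^{\ci\pi(x_1+\cdots+x_d)}$ has period one in each variable. So on a correct slice the extended tensor $X$ is positive whenever $x_1+\cdots+x_{d-1}=-y$. It follows that $u_d(y)$ has positive inner product with every vector of $W_{d-1}(-y)$, and hence $0\notin W_{d-1}(-y)$. Since $R=q_{d-1}$, statement (B) forces $-y\notin H_{d-1}$. Recalling that $G_d=G_{d-1}$, we arrive at the following.

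\begin{proposition}\label{pr-slice}
A real tensor of rank less than $\rho(n_1,\dots,n_{d-2})$ has at most $\beta_{d-1}n_d<n_d$ correct slices. In particular, suppose that all sides are equal to a power of two $n\ge d-1$. Then a real tensor of rank at most $d-2$ agrees with $P$ on at most $d-2$ of the $n$ slices in any given mode.
\end{proposition}

The last assertion uses the symmetry of $P$ in its modes. Repeating slices of $P$ in the last two modes preserves condition (A), complex rank one and the lower bound. Together with Proposition \ref{pr-up1} this gives our first main result.

\begin{theorem}\label{th-one}
Let $d\ge3$ and $2\le n_1\le\cdots\le n_d$, where $n_1,\dots,n_{d-2}$ are powers of two. Among partial tensors of format $n_1\times\cdots\times n_d$ with $r_\bbc(Q)=1$, the largest value of $r_\bbr(Q)$ is
\[
d-1-\Big\lfloor\frac1{n_1}+\cdots+\frac1{n_{d-2}}\Big\rfloor .
\]
It is attained by a partial tensor $Q$ with values $\pm1$ which satisfies {\rm (A)}, and for which every real tensor $X$ of smaller rank has $X(x)Q(x)\le0$ at some observed entry $x$.
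\end{theorem}

\subsection{Dependence on the number of solutions}

Suppose that the observed values are nonzero, that (A) holds, and that there are $N\ge1$ complex rank one completions. Fix one component of each of $a_1,\dots,a_{d-1}$ at one, and let $v$ be the number of remaining unknowns. The exponent vectors of the equations $\prod_ja_j(i_j)=Q(i_1,\dots,i_d)$ generate a lattice $L$ of finite index in $\bbz^v$. The solutions form a coset of the character group of $\bbz^v/L$, so the index is $N$ (cf.\ \cite{KKKR}).

Let $\pi\theta\in\bbr^v$ be the vector of arguments of a solution. As $Q$ is real, $\theta$ has integer inner product with every vector of $L$. Since $N\bbz^v\subset L$, we get $N\theta\in\bbz^v$. Multiplying $\theta$ by an odd integer preserves the parities of these inner products and so gives another solution. If $n$ is the largest power of two dividing $N$, there is thus a solution with $n\theta\in\bbz^v$. Proposition \ref{pr-up1} applies to it with $\nu_j=n$.

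When all sides of $P$ equal $n$, the multiplicative form of our check of (A) shows that its rank one completions are $e^{\ci\pi(2m+1)(x_1+\cdots+x_d)}$, $0\le m<n$. So $N=n$ for this tensor, and we have the following.

\begin{proposition}\label{pr-N}
Suppose that $Q$ has nonzero values, satisfies {\rm (A)}, and has exactly $N\ge1$ complex rank one completions. If $n$ is the largest power of two dividing $N$, then $r_\bbr(Q)\le d-1-\lfloor(d-2)/n\rfloor$. The bound is attained for every power of two $N\ge2$.
\end{proposition}

For odd $N$ the bound is one, in agreement with the parity criterion of \cite[Proposition 2.7]{KKKR}.

\section{Extremal examples of higher rank}
\label{sec:high}

In this section we show that Proposition \ref{pr-up} is sharp for every $r$. A direct sum of $r$ copies of $P$ has a real completion of rank $r(d-1)$, so another $r-1$ terms have to be forced. We obtain them from indices which belong to two copies at once.

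\subsection{Two auxiliary facts}

The first fact is a form of the substitution method. Let $X$ be a real tensor \eqref{dec} with the same index set $I$ in all modes. Let $B,J\subset I$ be disjoint, and suppose that $X$ vanishes at every point of $(B\cup J)^d$ which has a coordinate in $B$ and a coordinate in $J$. An {\em elimination on $B$} is a family of disjoint sets $A_1,\dots,A_d\subset[R]$, at least one of them empty, such that for each $j$ the restrictions $u_{sj}|_B$, $s\in A_j$, are linearly independent. Its {\em size} is $\sum_j|A_j|$.

Given an elimination, for each $j$ and $z\in J$ we can subtract from $u_j(z)$ a linear combination of the vectors $u_j(y)$, $y\in B$, so that the components in $A_j$ become zero. In a mode with empty $A_j$ we subtract nothing. By multilinearity, the entries on $J^d$ change by combinations of entries of $X$ which have a coordinate in $B$ and, in that mode, a coordinate in $J$. All of these are zero. So the restriction of $X$ to $J^d$ is unchanged, while the terms in $\bigcup_j A_j$ now vanish on it.

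\begin{proposition}\label{pr-sub}
In the above setting, if there is an elimination on $B$ of size $m$, then the restriction of $X$ to $J^d$ has real rank at most $R-m$.
\end{proposition}

The second fact concerns a real tensor $D$ of order $d\ge3$ indexed in each mode by the two-element subsets, or {\em pairs}, of $[r]$, where $r\ge2$. Suppose that
\begin{equation}\label{pairs}
D(p,\dots,p)\ne0\ \text{ for all }p,\qquad D(p_1,\dots,p_d)=0\ \text{ if }p_1\cap\cdots\cap p_d=\emptyset .
\end{equation}
We show by induction on $r$ that $D$ has rank at least $r-1$. The argument ends with the familiar count of stars used for coloring the Kneser graph of pairs.

The case $r=2$ is clear. Let $r\ge3$, and suppose that $D$ has a decomposition \eqref{dec} with $R\le r-2$. For each pair $p$ choose a term $s(p)$ all of whose factors are nonzero at $p$. Suppose that $u_{sj}(p)\ne0$ for some $j$ and some $s\ne s(p)$. Then $R\ge2$, so $r\ge4$. Placing $s$ in mode $j$ and $s(p)$ in another mode gives an elimination of size two on $B=\{p\}$, where $J$ consists of the pairs disjoint from $p$. The restriction of $D$ to $J^d$ then has rank at most $r-4$, whereas by induction its rank is at least $r-3$. Hence $u_{sj}(p)=0$ whenever $s\ne s(p)$.

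Consequently, if $s(p)=s(p')=s(p'')$, then $D(p,p',p'',\dots,p'')\ne0$, and the three pairs have a common element. Two distinct pairs share at most one element, so all pairs with a given value of $s(p)$ have a common element. We obtain a set of at most $r-2$ elements of $[r]$ which meets every pair, and this is impossible.

\begin{proposition}\label{pr-pairs}
A real tensor of order $d\ge3$ satisfying \eqref{pairs} has real rank at least $r-1$.
\end{proposition}

\subsection{The construction}

Let $n$ be the least power of two with $n\ge(d-1)(d-2)+2$. Put $\zeta=e^{\ci\pi/n}$ and $\Lambda=\{\im\zeta^l:l\in\bbz\}$. The set $\Lambda$ is symmetric and contains $0$ and $1$. Let $I$ be the set of vectors $z\in\bbc^r$ which have at most two nonzero components, each of the form $\lambda\zeta^k$ with $\lambda\in\Lambda$ and $0\le k<n$. Then $|I|=O(r^2d^8)$. On $I^d$ define
\begin{equation}\label{T}
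T(z_1,\dots,z_d)=\sum_{a=1}^r\prod_{j=1}^d z_j(a),
\end{equation}
and let $Q_r$ be the partial tensor consisting of all real entries of $T$. Clearly $r_\bbc(Q_r)\le r$. We prove by induction on $r$ that $r_\bbr(Q_r)\ge dr-1$.

Let $e_1,\dots,e_r$ be the coordinate vectors, and put
\[
B_a=\{\zeta^ke_a:\ 0\le k<n\},\qquad J_a=\{z\in I:\ z(a)=0\}.
\]
On $B_a^d$ the partial tensor $Q_r$ is a copy of $P$ with all sides $n$. Since $n\ge d-1$, Proposition \ref{pr-slice} settles the case $r=1$.

Let $r\ge2$, and suppose that $Q_r$ has a real completion $X$ of the form \eqref{dec} with $R\le dr-2$. On $J_a^d$ the partial tensor is a copy of $Q_{r-1}$. Every entry with a coordinate in $B_a$ and a coordinate in $J_a$ is an observed zero. As $R-d<d(r-1)-1$, Proposition \ref{pr-sub} and the induction hypothesis give the following.
\begin{itemize}
\item[(C)] For no $a\in[r]$ is there an elimination on $B_a$ of size $d$.
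\end{itemize}
We derive a contradiction in four steps.

\medskip\noindent
{\em Step 1: each copy of $P$ uses exactly $d-1$ terms.}
Let $X_a$ be the restriction of $X$ to $B_a^d$, and let $S_a$ be the set of terms $s$ such that $u_{sj}|_{B_a}\ne0$ for every $j$. Then $X_a$ is the sum of the terms in $S_a$. Since $X_a$ completes $P$, its rank is at least $d-1\ge2$, and so $|S_a|\ge d-1$. Call mode $j$ {\em wide} if two of the restrictions $u_{sj}|_{B_a}$, $s\in S_a$, are linearly independent. There are at least two wide modes, as otherwise $X_a$ would have rank at most one.

If $|S_a|\ge d$, place two terms with independent factors in a wide mode, and place $d-2$ further terms of $S_a$ singly in other modes. One mode is left empty, contrary to (C). Hence $|S_a|=d-1$.

Suppose next that $u_{sj}|_{B_a}\ne0$ for some $s\notin S_a$. Place $s$ in mode $j$, and place two terms of $S_a$ with independent factors in a wide mode other than $j$. Place the remaining $d-3$ terms of $S_a$ singly in further modes. Again one mode is left empty, contrary to (C). Therefore
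\begin{equation}\label{supp}
u_{sj}|_{B_a}=0\quad\text{for all }s\notin S_a\text{ and all }j .
\end{equation}

\noindent
{\em Step 2: the factors of these terms at other indices.}
Fix $a$ and a mode $j$. For $0\le k<n$ and $s\in S_a$, let $F_s^k$ be the function $\prod_{l\ne j}u_{sl}(\zeta^{k_l}e_a)$ on the set of tuples $(k_l)_{l\ne j}$ with $0\le k_l<n$ and
\begin{equation}\label{cong}
k+\sum_{l\ne j}k_l\equiv0\pmod n .
\end{equation}
These tuples are the observed positions in slice $k$ of $P$. Call $k$ {\em exceptional} if the $F_s^k$, $s\in S_a$, are linearly dependent.

Fix $s_0\in S_a$, and consider all $k$ for which $F_{s_0}^k$ is a linear combination of the other $F_s^k$. For each of these $k$ we can change the values $u_{sj}(\zeta^ke_a)$ so that the one with $s=s_0$ becomes zero and the observed entries of slice $k$ stay the same. The other $d-2$ terms then agree with $P$ on all these slices. By Proposition \ref{pr-slice} there are at most $d-2$ such $k$. Thus at most $(d-1)(d-2)\le n-2$ values of $k$ are exceptional, and we can choose a set $K_{aj}$ of two values which are not.

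Let $z\in I$ have $z(a)=\lambda\zeta^k$ with $\lambda\in\Lambda$ and $k\in K_{aj}$. Consider the entries with index $z$ in mode $j$ and indices $\zeta^{k_l}e_a$ in the other modes, subject to \eqref{cong}. They are observed, and they are $\lambda$ times the entries with $\zeta^ke_a$ in place of $z$. By \eqref{supp} this says that
\[
\sum_{s\in S_a}\big(u_{sj}(z)-\lambda u_{sj}(\zeta^ke_a)\big)F_s^k=0 .
\]
Since $k$ is not exceptional,
\begin{equation}\label{rigid}
u_{sj}(z)=\lambda\,u_{sj}(\zeta^ke_a),\quad s\in S_a .
\end{equation}
The case $\lambda=0$ shows that every factor of a term in $S_a$ vanishes on $J_a$. As $B_b\subset J_a$ for $b\ne a$, the sets $S_1,\dots,S_r$ are disjoint. Let $Y$ be the sum of the terms outside these sets. Then
\begin{equation}\label{rest}
\operatorname{rank}Y\le R-r(d-1)\le r-2 .
\end{equation}

\noindent
{\em Step 3: the missing entries in one copy.}
Index $X_a$ by the exponents $k=(k_1,\dots,k_d)$, and write $t(k)=\zeta^{k_1+\cdots+k_d}$ and $K_a=K_{a1}\times\cdots\times K_{ad}$. For $k\in K_a$ with $\im t(k)\ne0$, define the real number $g_a(k)$ by
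\begin{equation}\label{g}
X_a(k)=\re t(k)+g_a(k)\im t(k).
\end{equation}
At the other points of $K_a$ the entry is observed, so $X_a(k)=\re t(k)$.

The function $g_a$ takes at least two values. Otherwise there would be a real constant $g$ such that $X_a(k)=\re[(1-\ci g)t(k)]$ on all of $K_a$. For each $j$ the two numbers $\zeta^{k_j}$, $k_j\in K_{aj}$, form a real basis of $\bbc$. So the restriction of $X_a$ to $K_a$ would be the form $M_d$ written in suitable bases. It would have rank $d$ by Proposition \ref{pr-M}, although $X_a$ is a sum of $d-1$ terms.

\medskip\noindent
{\em Step 4: coupling two copies.}
For every pair $p=\{a,b\}$, $a<b$, Step 3 lets us choose $k\in K_a$ and $l\in K_b$ such that $t(k)$ and $t(l)$ are not real and $g_a(k)\ne g_b(l)$. Define indices in $I$ by
\begin{align*}
z_1^p&=(\im t(l))\,\zeta^{k_1}e_a-(\im t(k))\,\zeta^{l_1}e_b,\\
z_j^p&=\zeta^{k_j}e_a+\zeta^{l_j}e_b,\qquad j\ge2,
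\end{align*}
and put $D(p_1,\dots,p_d)=Y(z_1^{p_1},\dots,z_d^{p_d})$. We check that $D$ satisfies \eqref{pairs}.

At the point $(z_1^p,\dots,z_d^p)$ the imaginary parts in \eqref{T} cancel. So this entry is observed, and $X$ takes there the value
\[
\im t(l)\re t(k)-\im t(k)\re t(l).
\]
By \eqref{rigid}, the terms in $S_a$ contribute $(\im t(l))X_a(k)$ and those in $S_b$ contribute $-(\im t(k))X_b(l)$. The terms in the other sets $S_c$ vanish. Subtracting and using \eqref{g}, we find
\[
D(p,\dots,p)=\big(g_b(l)-g_a(k)\big)\im t(k)\im t(l)\ne0 .
\]
If $p_1\cap\cdots\cap p_d=\emptyset$, then for every $a$ one of the indices $z_j^{p_j}$ lies in $J_a$. The corresponding entry is then an observed zero, and every term in $S_1\cup\cdots\cup S_r$ vanishes at it. Hence $D(p_1,\dots,p_d)=0$.

By Proposition \ref{pr-pairs}, the tensor $D$, and therefore $Y$, has rank at least $r-1$. This contradicts \eqref{rest} and completes the induction. Finally, Proposition \ref{pr-up} gives
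\[
dr-1\le r_\bbr(Q_r)\le d\,r_\bbc(Q_r)-1\le dr-1,
\]
so equality holds throughout. We have proved our second main result.

\begin{theorem}\label{th-main}
Let $d\ge3$ and $r\ge1$. Among real partial tensors of order $d$ and arbitrary format with $r_\bbc(Q)=r$, the largest value of $r_\bbr(Q)$ is $dr-1$. It is attained by $Q_r$, whose sides are $O(r^2d^8)$.
\end{theorem}

\section{Real approximation of the observations}
\label{sec:approx}

The gap in Theorem \ref{th-one} does not disappear if we accept an approximate fit. A real tensor of rank below the bound errs by at least one at some observed entry, so in the maximum norm it does no better than the zero tensor. When all sides equal two we can also find the least squares error.

In that case index $P$ by $k=2x\in\{0,1\}^d$ and write $|k|=k_1+\cdots+k_d$. The set $\Omega$ consists of the $2^{d-1}$ points with $|k|$ even. The tensor $M_d$ equals $P$ on $\Omega$ and zero elsewhere. Let $X$ have real rank at most $R\ge1$. The tensor $\frac12(1+(-1)^{|k|})X(k)$ has rank at most $2R$, equals $X$ on $\Omega$, and vanishes elsewhere. By \eqref{dist},
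\[
\sum_{k\in\Omega}(X(k)-P(k))^2\ge E(d,2R)\ge\sum_{l\ge2R}\binom{d-1}{l}.
\]

To approach this bound take $\e>0$, solve $\sum_{s=1}^Rc_s(\e s)^m=(-1)^m$ for $0\le m<R$, and consider the tensor
\[
X_\e(k)=(-1)^{k_d}\sum_{s=1}^Rc_s(\e s)^{(k_1+\cdots+k_{d-1}-k_d)/2}
\]
of rank at most $R$. At an observed entry with $k_1+\cdots+k_{d-1}=l$ the exponent is $m=\lfloor l/2\rfloor$, and $P(k)=(-1)^{m+k_d}$. So the entries with $l<2R$ are matched exactly. Since $c_s=O(\e^{1-R})$, at the other observed entries $X_\e$ tends to zero as $\e\to0$. Counting those entries gives the following.

\begin{proposition}\label{pr-ls}
For the partial tensor $P$ of format $2\times\cdots\times2$ and every $R\ge1$,
\[
\inf_X\ \sum_{k\in\Omega}(X(k)-P(k))^2=\sum_{l\ge2R}\binom{d-1}{l},
\]
where $X$ runs over the real tensors of rank at most $R$.
\end{proposition}

By the law of large numbers, for fixed $\delta>0$ and $R\le(1/4-\delta)d$ the mean squared error tends to one as $d\to\infty$. This is the error of the zero tensor, although the data have an exact complex solution of rank one.

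\subsection{Example}

Table \ref{tab} shows $P$ for $d=5$, with an asterisk in each unobserved position. Its two complex rank one completions have all five factors equal to $(1,\ci)$, or all equal to $(1,-\ci)$. For real ranks one, two and three, the infimum of the sum of squared errors over the $16$ observations is $11$, $1$ and $0$, respectively.

\begin{table}[!h]
\centering
\caption{Completion rank one over $\bbc$ and three over $\bbr$}
\label{tab}
\medskip
\begin{tabular}{c|cccc|cccc}
$k_1k_2\ \backslash\ k_3k_4k_5$&000&001&010&011&100&101&110&111\\ \hline
00&$1$&$*$&$*$&$-1$&$*$&$-1$&$-1$&$*$\\
01&$*$&$-1$&$-1$&$*$&$-1$&$*$&$*$&$1$\\
10&$*$&$-1$&$-1$&$*$&$-1$&$*$&$*$&$1$\\
11&$-1$&$*$&$*$&$1$&$*$&$1$&$1$&$*$
\end{tabular}
\end{table}

\section{Concluding remarks}
\label{sec:conc}

The proof of Proposition \ref{pr-up} also works for $d=2$. For $r=1$ it then returns the known fact that rank one completability of a real partial matrix is the same over both fields. For $d=3$ and $r=1$ the bound is two, so the examples of \cite{KKKR} and \cite{SSZ} are extremal for their order. Our lower bounds use $d\ge3$, and we make no claim of sharpness for matrices of higher rank.

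Two questions are left open. If some of $n_1,\dots,n_{d-2}$ are not powers of two, rounding them down in Theorem \ref{th-one} gives a lower bound which can be smaller than the upper bound of Proposition \ref{pr-up1}. Both bounds equal $d-1$ once all sides are at least $2d$, but we do not know the exact value in all smaller formats. Also, the tensors $Q_r$ have missing entries, and Theorem \ref{th-main} does not determine the largest ratio of real to complex rank for fully observed tensors.

\end{document}
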